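# The Price of Adaptation for Control Barrier Functions in Affinely Parameterized Singularly Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy and Khorrami keep an uncertain singularly perturbed system within $O(\varepsilon)$ of its slow and fast safe sets by requiring control barrier function (CBF) inequalities to hold with a margin proportional to the parameter uncertainty. We study the cost of deleting this margin. We assume that $p$ unknown parameters enter affinely, the state is measured exactly, the boundary layer is exponentially stable, and a Lipschitz slow-state feedback is safe when the parameters are known. Consider plants of any dimension with bounded first derivatives, with no limit on the input rate and with the fast violation held at $O(\varepsilon)$. For every $p$, the optimal worst-case slow violation has order $\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}$. The lower bound covers all deterministic causal controllers, and the upper bound needs no excitation. Without a fast constraint, we prove the same law for $p\le\varepsilon^{-2/3}$ and for $p\ge\varepsilon^{-3}$. An input rate bound $\overline U$ adds an unavoidable term of order $1/\overline U$. Under second-order regularity, the slow violation is $O(1/\overline U+\varepsilon\log(1/\varepsilon))$ uniformly in $p$. In contrast, certainty-equivalence control with any scalar-gain gradient law loses order $\sqrt\varepsilon$ on a polynomial plant with two parameters.

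## I. Introduction

CBFs turn a state constraint into an inequality on the input [2]. Adaptive CBFs handle unknown parameters by tightening this inequality or the safe set [3], [4]. In a singularly perturbed system [5], the inequality for the slow state is naturally imposed on the reduced-order model. For known dynamics, Di Gregorio, Carnevale, and Notarstefano [6] lift such a certificate to the full system.

Krishnamurthy and Khorrami [1] treat unknown parameters and two time scales together. Given an estimation error bound $\beta_\theta(t)$, they add margins $\sigma_x\beta_\theta(t)$ and $\sigma_z\beta_\theta(t)$ to the slow and fast CBF inequalities. For rate-limited inputs satisfying the tightened inequalities, they bound both violations by $O(\varepsilon)$ after a short transient. These margins do not shrink with $\varepsilon$, and without excitation they need not shrink with time.

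How much of this guarantee survives when the margins are removed? A revised estimate moves the estimated slow manifold, and each move starts a new boundary layer. The question is how much safety these layers must consume in total.

We answer it for affine parameter dependence, exact state measurements, an exponentially stable boundary layer, and a Lipschitz known-parameter filter (Assumptions 1–3). Let $p$ be the number of parameters and $\overline U$ the input rate bound.

- For $\overline U$ above a fixed constant, a controller with no margin has slow violation $O(1/\overline U+\min\{\varepsilon\sqrt p,\sqrt\varepsilon\})$. Its fast violation is $O(\varepsilon)$ if $\overline U\ge\varepsilon^{-2}$ (Theorem 1).
- No deterministic controller with fast violation $O(\varepsilon)$ improves the order of this slow bound, for any $p$. The fast requirement can be dropped when $p\le\varepsilon^{-2/3}$ or $p\ge\varepsilon^{-3}$ (Theorem 6). The hard plants depend on $\varepsilon$, and their dimensions grow with the number of parameters used.
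- At fixed $\overline U$, deleting the fast margin can force a fast violation of order one (Theorem 5).
- Under second-order regularity (Assumption 4), the slow violation is $O(1/\overline U+\varepsilon\log(1/\varepsilon))$ for every $p$ (Theorem 2).

The estimator builds on the batch least-squares identifier of Karafyllis and Krstic [7] and on the consistent model chasing of Ho, Le, Doyle, and Yue [8]. The latter bounds the number of mistakes of a discrete-time controller through the path length of its estimates. Ho [9] proves minimax optimality of that approach for a scalar plant. These results do not address the dependence on a fast time scale.

Revealing one coordinate at a time is the classical lower-bound device for convex body chasing [10]. Our hidden-path construction uses a resisting oracle in the sense of [11], and the dyadic estimate in Theorem 2 follows Young [12]. What is new is the pair of matching safety bounds, the plants that realize them, and the bounds that are uniform in $p$.

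**Paper Outline:** Section II gives the setting. Section III proves the upper bounds and Section IV the lower bounds. Section V treats gradient adaptation, and Section VI concludes.

## II. System Structure and Preliminaries

**System model:** Consider
$$\dot x=F(x,z,u,\theta),\qquad \varepsilon\dot z=G(x,z,u,\theta),\tag{1}$$
where $F,G$ are affine in $u$ and $0<\varepsilon\le1/100$. The variables $x,z,u$ lie in compact sets $\mathcal X,\mathcal Z,\mathcal U$ of arbitrary dimensions. The constant parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. After translation and scaling, $\Theta$ contains $0$ and lies in the unit ball. Norms are Euclidean.

The safety constraints are $h_x(x)\ge0$ and $h_z(x,z)\ge0$. The slow-only problem is the case $h_z\equiv0$. As in [1], closed-loop solutions are assumed to stay in $\mathcal X\times\mathcal Z$. For every plant constructed below, this set is invariant under all inputs.

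Fix constants $L\ge1$ and $\lambda,\kappa>0$.

**Assumption 1 (Regularity and affine parameters).** The functions $F,G,h_x,h_z$ are $C^1$. Their first derivatives, $\|F\|$, and the diameter of $\mathcal Z$ are bounded by $L$. The functions $F,G$ are $L$-Lipschitz in each argument and affine in $\theta$.

**Assumption 2 (Boundary-layer stability).** For frozen $(x,u,\theta)$, solutions of $dz/d\tau=G(x,z,u,\theta)$ starting in $\mathcal Z$ stay there and satisfy
$$\|z(\tau)-\phi\|\le Le^{-\lambda\tau}\|z(0)-\phi\|.$$
The slow manifold $\phi=\phi(x,u,\theta)\in\mathcal Z$ is $L$-Lipschitz in each argument.

**Assumption 3 (Safety filter for known parameters).** There is a map $k:\mathcal X\times\Theta\to\mathcal U$, $L$-Lipschitz in each argument, such that for all $(x,z,\vartheta)\in\mathcal X\times\mathcal Z\times\Theta$ the input $u=k(x,\vartheta)$ satisfies
$$\nabla h_x^\top F(x,\phi(x,u,\vartheta),u,\vartheta)\ge-\kappa h_x(x),\tag{2}$$
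$$\nabla_z h_z^\top G(x,z,u,\vartheta)\ge-\kappa h_z(x,z).\tag{3}$$

These are the CBF inequalities of [1] with linear class-$\mathcal K$ functions and no margins. Our setting is narrower than [1] in requiring affine parameters and a Lipschitz filter that is independent of $z$ and valid on the whole domain. The reduced-order model may still be nonlinear in both $u$ and $\theta$.

**Controllers:** A controller is a deterministic causal rule producing a measurable $\mathcal U$-valued input from exact measurements of $(x,z)$. It knows the plant and $\varepsilon$, but not $\theta$. It has rate bound $\overline U$ if its inputs are $\overline U$-Lipschitz in time.

The closed loop must have a unique solution on each interval $[0,T]$. Hence, if the closed-loop solution for $\theta$ also satisfies (1) with $\theta'$ on $[0,T]$, it is the closed-loop solution for $\theta'$ on that interval.

**Notation:** Put $N=\min\{p,1/\varepsilon\}$, so that $\varepsilon\sqrt N=\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}$. The letter $C$ denotes constants depending only on $L,\lambda,\kappa$.

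## III. Safety Without Uncertainty Margins

**Adaptive controller:** Let $\mathcal A(t)$ be the set of $\vartheta\in\mathbb R^p$ for which the recorded signals satisfy (1) on $[0,t]$, with $\mathcal A(0)=\mathbb R^p$. These are nested affine subspaces containing $\theta$. They can be computed from the normal equations of the integrated dynamics, as in [7].

Let $2L^2\le\overline U<\infty$ and $R=\overline U/(2L)$. Starting from $t_0=0$ and $\vartheta_{-1}=0$, define
$$\vartheta_j=\operatorname*{argmin}_{\vartheta\in\Theta\cap\mathcal A(t_j)}\|\vartheta\|,\qquad \ell_j=\|\vartheta_j-\vartheta_{j-1}\|,\qquad t_{j+1}=t_j+\frac{\ell_j+p^{-1/2}}{R}.\tag{4}$$
On $[t_j,t_{j+1}]$, move $\hat\theta$ linearly from $\vartheta_{j-1}$ to $\vartheta_j$ and apply $u=k(x,\hat\theta)$. The update times do not accumulate, and $\|\dot u\|\le L^2+LR\le\overline U$.

The analysis compares $\hat\theta$ with a parameter that explains the data in hindsight. Set $\theta^+(t)=\vartheta_{j+1}$ on $[t_j,t_{j+1})$. The trajectory on $[0,t]$ then satisfies (1) with the constant parameter $\theta^+(t)$. Define
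$$q(t)=\|\hat\theta(t)-\theta^+(t)\|,\qquad D_\sigma(t)=\|\theta^+(t)-\theta^+(t-\sigma)\|,$$
with $D_\sigma(t)=0$ for $t<\sigma$.

**Lemma 1 (Movement of the estimate).** We have $q\le2$ and, for every $\sigma>0$,
$$\int_0^\infty q\,dt\le\frac4R,\qquad \int_0^\infty D_\sigma\,dt\le\sigma\sqrt p,\qquad \int_0^\infty D_\sigma^2\,dt\le\sigma.$$

*Proof.* The bound $q\le2$ holds because $\Theta$ lies in the unit ball. For $i\le j$, the point $\vartheta_j$ belongs to the convex set on which $\vartheta_i$ minimizes the norm. Thus $\vartheta_i^\top(\vartheta_j-\vartheta_i)\ge0$, and
$$\|\vartheta_j-\vartheta_i\|^2\le\|\vartheta_j\|^2-\|\vartheta_i\|^2.\tag{5}$$
In particular, $\sum\ell_j^2\le1$. A nonzero $\ell_j$ requires a drop in $\dim\mathcal A$, which occurs at most $p$ times. Hence $\sum\ell_j\le\sqrt p$, and
$$\int_0^\infty q\,dt\le\frac1R\sum_j(\ell_j+\ell_{j+1})(\ell_j+p^{-1/2})\le\frac4R.$$
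A jump of $\theta^+$ of size $\ell_j$ contributes at most $\sigma\ell_j$ to $\int D_\sigma$. Finally, $V=\|\theta^+\|^2$ takes values in $[0,1]$, so (5) gives
$$\int_\sigma^TD_\sigma^2\,dt\le\int_\sigma^T\big(V(t)-V(t-\sigma)\big)dt\le\sigma.\qquad∎$$

Define $\zeta=\phi(x,k(x,\theta^+),\theta^+)$ and the tracking error $\tilde z=z-\zeta$.

**Lemma 2 (Accumulated boundary-layer error).** Under Assumptions 1–3, on every interval $I\subset[0,\infty)$ of length at most one,
$$\int_I\|\tilde z\|\,dt\le C(R^{-1}+\varepsilon\sqrt N),\qquad \int_I\|\tilde z\|^2dt\le C(R^{-1}+\varepsilon).$$

*Proof.* Fix $t$ and freeze the vector field
$$G_t=G\big(x(t),\cdot\,,k(x(t),\theta^+(t)),\theta^+(t)\big),$$
whose equilibrium is $\zeta(t)$. Since $\theta^+(t)$ explains the data on $[0,t]$, on that interval
$$\varepsilon\dot z=G_t(z)+\Delta,\qquad \|\Delta(t-\sigma)\|\le C\big[\sigma+q(t-\sigma)+D_\sigma(t)\big].$$
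Let $\tau_0=\lambda^{-1}\log(2L)$ and $0\le s\le s'\le\min\{t,s+\varepsilon\tau_0\}$. Compare $z$ with the frozen solution starting at $z(s)$. Assumption 2 and Grönwall's inequality give
$$\|z(s')-\zeta(t)\|\le Le^{-\lambda(s'-s)/\varepsilon}\|z(s)-\zeta(t)\|+\frac{e^{L\tau_0}}{\varepsilon}\int_s^{s'}\|\Delta\|.$$
The first coefficient is $1/2$ when $s'-s=\varepsilon\tau_0$. Cut $[0,t]$ from the right into pieces of this length and one remainder. With $\mu=(\log2)/\tau_0$, iteration yields
$$\|\tilde z(t)\|\le Ce^{-\mu t/\varepsilon}+\frac C\varepsilon\int_0^te^{-\mu\sigma/\varepsilon}\big[\sigma+q(t-\sigma)+D_\sigma(t)\big]d\sigma.\tag{6}$$

Lemma 1 and Cauchy–Schwarz give $\int_ID_\sigma\le\min\{\sigma\sqrt p,\sqrt\sigma\}$. Integrating (6) over $I$ proves the first claim. For the second, square (6), apply Jensen's inequality to the exponential kernel, and use $\int q^2\le8/R$ and $\int D_\sigma^2\le\sigma$. ∎

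**Theorem 1 (Joint safety without margins).** Let Assumptions 1–3 hold, let $2L^2\le\overline U<\infty$, and let $h_x,h_z\ge0$ initially. Under controller (4), for every $\theta\in\Theta$ and all $t\ge0$,
$$h_x\ge-C\Big(\frac1{\overline U}+\varepsilon\sqrt N\Big),\qquad h_z\ge-C\Big(\varepsilon+\min\Big\{1,\frac1{\varepsilon\overline U}\Big\}\Big).$$

*Proof.* At time $t$, evaluate (1) with the parameter $\theta^+(t)$ and apply (2) and (3) with $\vartheta=\theta^+(t)$. Since $\|u-k(x,\theta^+)\|\le Lq$,
$$\dot h_x\ge-\kappa h_x-C(\|\tilde z\|+q),\qquad \varepsilon\dot h_z\ge-\kappa h_z-C(q+\varepsilon).$$
The first inequality gives
$$h_x(x(t))\ge-C\int_0^te^{-\kappa(t-s)}(\|\tilde z\|+q)\,ds.$$
Split the integral into intervals of length at most one, apply Lemmas 1 and 2, and sum the geometric series. The second inequality gives
$$h_z(x(t),z(t))\ge-C\varepsilon-\frac C\varepsilon\int_0^te^{-\kappa(t-s)/\varepsilon}q\,ds.$$
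Now use either $q\le2$ or $\int q\le4/R$. ∎

With one more bounded derivative, the effects of successive boundary layers largely cancel.

**Assumption 4 (Second-order regularity).** The set $\mathcal Z$ is convex. The maps $\nabla h_x$, $\partial_zF$, $\partial_zG$ are $L$-Lipschitz in each argument, and $\|(\partial_zG)^{-1}\|\le L$ on the slow manifold.

**Theorem 2 (Smooth plants).** Under the hypotheses of Theorem 1 and Assumption 4, for every $p$ and all $t\ge0$,
$$h_x\ge-C\big(1/\overline U+\varepsilon\log(1/\varepsilon)\big).$$

*Proof.* Let $b^\top=\nabla h_x^\top\,\partial_zF\,(\partial_zG)^{-1}$, evaluated at $(x,\zeta,k(x,\theta^+),\theta^+)$. Taylor expansion gives
$$\varepsilon\dot z=\partial_zG\,\tilde z+O(\|\tilde z\|^2+q).$$
Expanding $F$ in the same way and using (2),
$$\dot h_x\ge-\kappa h_x+\varepsilon b^\top\dot z-C(\|\tilde z\|^2+q).$$
Lemmas 1 and 2 control the last term. Let $I=[t',t'']$ have length at most one, and put $m(s)=e^{-\kappa(t''-s)}b(s)$ on $I$ and $m=0$ elsewhere. By the summation used in Theorem 1, it suffices to prove
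$$\Big|\varepsilon\int m^\top\dot z\,ds\Big|\le C\big(R^{-1}+\varepsilon\log(1/\varepsilon)\big).\tag{7}$$

Redefine both $z$ and $\zeta$ to equal $z(t')$ to the left of $I$ and $z(t'')$ to its right. Then $\dot z$ and $\tilde z$ vanish outside $I$. On $I$, both $b$ and $\zeta$ are Lipschitz functions of $(x,\theta^+)$. Also, $m$ is bounded and $\zeta$ stays in $\mathcal Z$. Lemma 1 therefore gives, in $L^2(\mathbb R)$,
$$\|m-m(\cdot-\sigma)\|_2+\|\zeta-\zeta(\cdot-\sigma)\|_2\le C\sqrt\sigma.\tag{8}$$
Here the shifts that straddle an endpoint of $I$ occupy a set of measure at most $2\sigma$.

Define $S(\sigma)=\sigma^{-1}\int m(s)^\top[\zeta(s+\sigma)-\zeta(s)]\,ds$. A change of variable gives
$$S(2\sigma)-S(\sigma)=\frac1{2\sigma}\int[m(s-\sigma)-m(s)]^\top[\zeta(s+\sigma)-\zeta(s)]\,ds.$$
By (8), this has absolute value at most $C$. Since $|S(\sigma)|\le C$ for $\sigma\ge1$, summing over dyadic scales gives $|S(\varepsilon)|\le C\log(1/\varepsilon)$.

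With $\bar m(s)=\varepsilon^{-1}\int_0^\varepsilon m(s-\sigma)\,d\sigma$, we have the identity
$$\varepsilon\int m^\top\dot z=\varepsilon S(\varepsilon)+\int[m(\cdot-\varepsilon)-m]^\top\tilde z+\int(m-\bar m)^\top\varepsilon\dot z.$$
Because $\|\varepsilon\dot z\|\le C(\|\tilde z\|+q)$ on $I$, estimate (8) and Lemmas 1 and 2 bound the last two terms by $C\sqrt\varepsilon\,(R^{-1}+\varepsilon)^{1/2}$. This proves (7). ∎

## IV. Lower Bounds for Slow-State and Joint Slow-Fast Safety

**Test plants:** Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,2/3]$, is $1$ on $[3/4,\infty)$, and satisfies $\chi'\le13$. For $\nu>0$, let $|\xi|_\nu=(\|\xi\|^2+\nu^2)^{1/2}-\nu$. This function is smooth and 1-Lipschitz, and $\|\xi\|-\nu\le|\xi|_\nu\le\|\xi\|$.

Take $\mathcal U=\Theta$, $z=(v,y,w)$, and
$$\begin{aligned}&\dot x_1=1-\chi(x_1/2),\qquad \dot x_2=-x_2-|v-y|_\nu-|w|_\nu,\\ &\varepsilon\dot v=u-v,\qquad \varepsilon\dot y=v-y,\qquad \varepsilon\dot w=-w+\Lambda(x_1,y)(\theta-u).\end{aligned}\tag{9}$$
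The barriers are $h_x=x_2$ and $h_z=-|w|_\nu$. All states start at zero, so $x_1=t$ on $[0,1]$. One can regard $x_2$ as a budget drained by the residual $w$ and by the travel of an actuator $y$, as with dry friction.

The matrix $\Lambda$ is smooth and diagonal. Its entries, called gates, determine which parameters are visible. In each construction they lie in $[0,1]$ for $y\in\Theta$, and
$$\big\|\partial_{(x_1,y)}[\Lambda(x_1,y)(\theta-u)]\big\|\le26\qquad(y,u,\theta\in\Theta).\tag{10}$$

**Verification of assumptions:** The sets $\mathcal X=[0,2]\times[-4,4]$ and $\mathcal Z=\Theta^2\times\{\|w\|\le2\}$ are invariant. The slow manifold is $\phi=(u,u,\Lambda(x_1,u)(\theta-u))$. By (10), the frozen errors form a cascade of three unit-rate stable equations with bounded couplings. They therefore decay as $(1+\tau)^2e^{-\tau}$, up to an absolute factor.

Take $k(x,\vartheta)=\vartheta$ and $\kappa=1$. Then (2) is an equality, and (3) reads $\|w\|^2/(\|w\|^2+\nu^2)^{1/2}\ge|w|_\nu$, which holds. Thus Assumptions 1–3 hold with $\kappa=1$, $\lambda=1/2$, and an absolute constant $L=L_0$, regardless of $\nu$ and the dimensions.

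If $\theta$ is known, the input $u\equiv\theta$ gives $w\equiv0$ and moves $y$ a distance at most one. It achieves $h_z\equiv0$ and $h_x\ge-\varepsilon$. Any larger loss is therefore due to not knowing $\theta$.

**Lemma 3 (Cost of moving and of waiting).** For (9), let $W=\int_0^1(\varepsilon\|\dot y\|+\|w\|)\,dt$. Then
$$h_x(x(1))\le-W/e+2\nu.\tag{11}$$
Suppose that $|\vartheta_j|\le d$ on $\Theta$ and $\Lambda_{jj}\le g$ at all times. If $\Lambda_{jj}=g$ and $|\theta_j-y_j|\ge\eta>0$ on an interval $I$ of length $T$, then
$$\int_I|w_j|\,dt\ge g(\eta T-8\varepsilon d).\tag{12}$$

*Proof.* Solve the equation for $x_2$ and use $v-y=\varepsilon\dot y$ to obtain (11). On $I$,
$$w_j=g(\theta_j-y_j)-\varepsilon\frac{\mathrm d}{\mathrm dt}(w_j+gv_j+gy_j).$$
The difference $\theta_j-y_j$ has constant sign on $I$. Moreover, $|w_j|\le2gd$ and $|v_j|,|y_j|\le d$. Integration gives (12). ∎

In the first construction, the slow state reveals the parameters one at a time.

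**Theorem 3 (Parameters revealed by the slow state).** Let $n$ be an integer with $1\le n\le1/(100\varepsilon)$. There is a plant (9) with $n$ parameters on which, for every controller, some $\theta$ gives
$$h_x(x(1))\le-\min\Big\{\frac{\varepsilon\sqrt n}6,\frac1{70n}\Big\}.$$
For the same $\theta$, if $h_z\ge-1/(6n)$ on $[0,1]$, then $h_x(x(1))\le-\varepsilon\sqrt n/6$.

*Proof.* Set $d=n^{-1/2}$, $\Theta=[-d,d]^n$, $\nu=\varepsilon/1000$, and
$$\Lambda_{ii}=d\,\chi(nx_1-i+1).$$
Only one gate varies at a time, so the derivative in (10) is at most $13nd\cdot2d=26$.

Let $I_i=[(i-1)/n,i/n]$. The parameters $\theta_i,\dots,\theta_n$ do not affect the closed loop before $I_i$. We can therefore choose $\theta_i\in\{-d,d\}$ successively so that $\theta_i\,y_i((i-1)/n)\le0$. Each interval $I_i$ falls into one of two cases.

If $y$ travels at least $d/2$ during $I_i$, the interval contributes at least $\varepsilon d/2$ to $W$.

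Otherwise, $|\theta_i-y_i|\ge d/2$ throughout $I_i$. On the last quarter of $I_i$ the gate equals $d$. By (12), the integral of $|w_i|$ over that quarter is at least
$$\frac1n\Big(\frac1{8n}-8\varepsilon\Big)\ge\frac{0.045}{n^2}.$$
In this case $|w_i|\ge0.18/n$ at some time, and at that time $h_z<-1/(6n)$.

Summing over $i$ gives $W\ge\min\{\varepsilon\sqrt n/2,\ 0.045/n\}$. If $h_z\ge-1/(6n)$ on $[0,1]$, the second case never occurs and $W\ge\varepsilon\sqrt n/2$. Both claims follow from (11). ∎

Without a fast constraint, a controller can wait and process several such parameters together. The next construction prevents this, because each move of the actuator uncovers the next parameter.

**Theorem 4 (Parameters revealed by the fast state).** Let $n$ be an integer with $2\le n\le1/(100\varepsilon)$. There is a plant (9) with $n^3$ parameters on which, for every controller, some $\theta$ gives
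$$h_x(x(1))\le-\varepsilon\sqrt n/40.$$
No condition on $h_z$ is needed.

*Proof.* Let $d=n^{-1/2}$ and $\nu=\varepsilon/1000$. An element of $\Theta$ consists of $n$ blocks. Each block is a nonnegative $n\times n$ matrix whose entries sum to at most $d$. This set is convex, contains $0$, and lies in the unit ball.

All gates in block 1 equal one. For $1\le i<n$, every gate in row $a$ of block $i+1$ equals
$$\sum_{a'=1}^n\chi(y^i_{a'a}/d),$$
where $y^i$ is block $i$ of $y$. At most one entry of $y^i$ exceeds $d/2$, so the gates lie in $[0,1]$. The gates of block $i+1$ depend only on $y^i$, and locally on at most one entry of it. The derivative in (10) is thus at most $(13/d)\cdot2d=26$.

Call column $a$ of block $i$ *selected* when one of its entries in $y^i$ is at least $2d/3$. Row $a$ of block $i+1$ of $\theta$ has no effect until that column is first selected.

We build a path $a_0,a_1,\dots$, starting with $\theta=0$, $a_0=1$, and $T_0=0$. At the start of stage $i\le n$, blocks $i,\dots,n$ of $\theta$ are zero and $T_{i-1}\le1$. Also, the gates in row $a_{i-1}$ of block $i$ vanish on $[0,T_{i-1})$.

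Suppose at least $n-1$ columns of block $i$ have been selected by time $T_{i-1}$. While one column is selected, all entries of the others are at most $d/3$. Each new selection therefore requires travel at least $d/3$. We stop, with $W\ge\varepsilon(n-1)d/3\ge\varepsilon\sqrt n/6$.

Otherwise, at least two columns have never been selected. One of them, say $a_i$, has all entries at most $d/2$ at time $T_{i-1}$. Set entry $(a_{i-1},a_i)$ of block $i$ of $\theta$ equal to $d$. This leaves the closed loop unchanged on $[0,T_{i-1}]$.

Let $T_i\in(T_{i-1},\infty]$ be the first selection time of column $a_i$ of block $i$ on the new trajectory. If $T_i\le1$, then $y$ travels at least $d/6$ on $[T_{i-1},T_i]$, and the conditions for the next stage hold. If all $n$ stages finish in this way, then $W\ge\varepsilon\sqrt n/6$.

It remains to treat a stage with $T_i>1$, at which we keep the current $\theta$. Write $Y_j=y^j_{a_{j-1}a_j}$ for $j\le i$. Then $Y_i<2d/3$ on $[0,1]$. Take any interval $I\subset[0,1]$ of length $100\varepsilon$, and let $j$ be the least index with $Y_j<5d/6$ at its left endpoint.

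If $y$ travels at least $d/12$ on $I$, the interval contributes at least $\varepsilon d/12$ to $W$. Otherwise, throughout $I$ we have $Y_j\le11d/12$ and, when $j>1$, $Y_{j-1}\ge3d/4$. The gate of entry $(a_{j-1},a_j)$ in block $j$ then equals one. By (12), the interval contributes at least
$$100\varepsilon d/12-8\varepsilon d=\varepsilon d/3.$$
There are $n$ nonoverlapping intervals of this length in $[0,1]$.

In every case $W\ge\varepsilon\sqrt n/12$, and (11) completes the proof. ∎

**Theorem 5 (Cost of the rate bound).** Let $1\le\overline U<\infty$. There is a plant (9) with one parameter on which, for every controller with rate bound $\overline U$, some $\theta$ gives
$$h_x(x(1))\le-\frac1{15\overline U},\qquad \min_{0\le t\le1}h_z\le-\frac16\min\Big\{1,\frac1{\varepsilon\overline U}\Big\}.$$

*Proof.* Take $\Theta=[-1,1]$, $\Lambda=1$, and $\nu=1/(1000\overline U)$. Choose $\theta=\pm1$ with $\theta u(0)\le0$. By symmetry, suppose $\theta=1$. Then $1-u\ge0$ always, and $1-u\ge1/2$ up to time $T=1/(2\overline U)$. Consequently,
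$$w(T)\ge\tfrac12(1-e^{-T/\varepsilon})\ge0.19\min\{1,1/(\varepsilon\overline U)\},$$
$$W\ge\int_0^1\big(1-e^{-(1-s)/\varepsilon}\big)(1-u(s))\,ds\ge\frac1{5\overline U}.$$
Apply $h_z\le-|w|+\nu$ and (11). ∎

We can now state the main result.

**Theorem 6 (Optimality of Theorem 1).** Fix $\kappa=1$, $\lambda=1/2$, $L\ge L_0$, $K\ge1$, and $\overline U\in[2L^2,\infty]$. Suppose that every plant satisfying Assumptions 1–3 with at most $p$ parameters has a controller with rate bound $\overline U$ that ensures $h_x\ge-\delta_x$ and $h_z\ge-\delta_z$ for all times, parameters, and safe initial states. Then
$$\delta_x\ge c\Big(\frac1{\overline U}+\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}\Big),$$
with $c>0$ depending only on $K$, in each of the following cases:

1. $\delta_z\le K\varepsilon$, with $p$ arbitrary;
2. $p\le\varepsilon^{-2/3}$, with $\delta_z$ arbitrary;
3. $p\ge\varepsilon^{-3}$, with $\delta_z$ arbitrary.

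*Proof.* Theorem 5 gives $\delta_x\ge1/(15\overline U)$ for finite $\overline U$, so it suffices to show $\delta_x\ge c\varepsilon\sqrt N$. Put $n=\lfloor N/(100K)\rfloor$.

If $n\le1$, then $N<200K$. Theorem 3 with one parameter gives $\delta_x\ge\varepsilon/6$, which suffices.

Let $n\ge2$, so that $n\ge N/(200K)$. In case 1, $\delta_z\le1/(100n)$ and the second claim of Theorem 3 applies. In case 2, $\varepsilon\sqrt n\le1/n$, so its first claim gives $\delta_x\ge\varepsilon\sqrt n/70$. In case 3, $n^3\le p$ and Theorem 4 applies. ∎

**Remark 1 (Strict safety).** Suppose (2) holds with an additional margin $\gamma_x>0$ and $h_x(x(0))\ge\gamma_x/\kappa$. Applying Theorem 1 to $h_x-\gamma_x/\kappa$ gives $h_x\ge0$ for all time whenever
$$\overline U\ge\max\{2L^2,C/\gamma_x\},\qquad \varepsilon\le C^{-1}\max\{\gamma_x/\sqrt p,\ \gamma_x^2\}.$$
Conversely, the barrier $x_2+\gamma_x$ gives (9) exactly this margin. By Theorem 4, the best threshold on $\varepsilon$ that is uniform in $p$ has order $\gamma_x^2$ as $\gamma_x\to0$. For linear comparison functions, the threshold of [1] is linear in $\gamma_x$, but it requires the further margin $\sigma_x\beta_\theta$.

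**Remark 2 (Smoothness).** The test plants are $C^\infty$ with uniformly bounded first derivatives, which is the order of regularity used in [1]. Their second derivatives are not uniformly bounded. Theorem 2 shows that Assumption 4 cannot hold uniformly in any such lower bound once $\sqrt N\gg\log(1/\varepsilon)$.

## V. Example: Gradient Adaptation on a Fourth-Order System

The simulations in [1] use projected normalized-gradient estimators. We show that a continuous-time law of this type cannot replace (4) in Theorem 1, whatever its scalar gain.

*System and safety constraint:* Let $z,u,\theta$ lie in the closed unit disk, and let $J$ be rotation by $\pi/2$. On $\mathcal X=[0,1]\times[-4,4]$, consider
$$\dot x_1=0,\qquad \dot x_2=-x_2+\psi^\top(\theta-z),\qquad \varepsilon\dot z=u-z,\qquad \psi=x_1z+Jz,$$
with $h_x=x_2$ and $h_z\equiv0$.

*Verification of assumptions:* Here $\phi=u$, and $k(x,\vartheta)=\vartheta$ gives equality in (2) with $\kappa=1$. Assumptions 1–4 hold with absolute constants. Theorem 1 gives slow violation $O(\varepsilon)$ once $\overline U\ge\max\{2L^2,1/\varepsilon\}$.

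*Gradient law:* Instead, apply
$$u=\hat\theta,\qquad \dot{\hat\theta}=\Gamma(t)\,\psi\psi^\top(\theta-\hat\theta),$$
where the scalar $\Gamma\ge0$ is locally integrable. This covers normalization, dead zones, and arbitrarily high gains. Take $\theta=0$, $x(0)=(\sqrt\varepsilon,0)$, and $z(0)=\hat\theta(0)=(1,0)$. We claim that
$$h_x(x(1))\le-\sqrt\varepsilon/13.$$

*Proof.* In complex notation, write $u=r_ue^{-i\alpha_u}$ and $z=r_ze^{-i\alpha_z}$, with both angles initially zero. Put $\varphi=\alpha_u-\alpha_z$ and $\eta=\arctan\sqrt\varepsilon$. While $u,z\ne0$,
$$\frac{\dot r_u}{r_u}=-\Gamma\|\psi\|^2\sin^2(\eta-\varphi),\qquad \dot\alpha_u=\Gamma\|\psi\|^2\sin(\eta-\varphi)\cos(\eta-\varphi),$$
$$\varepsilon\dot r_z=r_u\cos\varphi-r_z,\qquad \varepsilon\dot\alpha_z=(r_u/r_z)\sin\varphi.$$
The radius $r_u$ is nonincreasing, so projection onto the disk would be inactive. We have $\dot\varphi\ge0$ just below $0$ and $\dot\varphi\le0$ just above $\eta$. Hence $\varphi$ stays in $[0,\eta]$.

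The equation for $r_z$ now gives $r_z\ge r_u\cos\eta$, so $\dot\alpha_z\le(\tan\eta)/\varepsilon$. Since $\dot r_u/r_u\ge-(\tan\eta)\dot\alpha_u$,
$$\log r_u\ge-(\tan\eta)(\eta+\alpha_z)\ge-\varepsilon-t.$$
Thus $u$ and $z$ never vanish, and $r_z^2\ge e^{-2-2\varepsilon}/(1+\varepsilon)\ge1/8$ on $[0,1]$. Finally, $\dot x_2=-x_2-\sqrt\varepsilon\,r_z^2$ gives
$$x_2(1)\le-(1-e^{-1})\sqrt\varepsilon/8\le-\sqrt\varepsilon/13.\qquad∎$$

## VI. Conclusion

Under Assumptions 1–3 and exact measurements, the uncertainty margins of [1] can be removed at a slow-state cost of order $1/\overline U+\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}$. This cost is optimal for every $p$ if the fast violation must remain $O(\varepsilon)$. That fast guarantee requires input rates of order $\varepsilon^{-2}$ in the worst case, and such rates suffice.

Two questions remain open. For the slow-only problem, the bounds are not shown to match in the range $\varepsilon^{-2/3}<p<\varepsilon^{-3}$. We also do not know whether the logarithm in Theorem 2 is necessary.

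## References

[1] P. Krishnamurthy and F. Khorrami, "Adaptive control barrier functions for nonlinear singularly perturbed systems," arXiv:2611.34866, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," *Proc. American Control Conference*, 2020.

[4] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive and data-driven approach to safety," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[5] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. SIAM, 1999.

[6] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Singular perturbations for control systems safety," arXiv:2611.01266, 2026.

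[7] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design," arXiv:1609.03016, 2016.

[8] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *Proc. AISTATS*, 2021; arXiv:2103.11055.

[9] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[10] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, 1993.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.
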